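\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Recovering a fractional SPDE model from one realization]
{Recovering a fractional SPDE model from a small window of one non-Gaussian realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many random fields in spatial statistics are specified by a stochastic partial differential equation (SPDE) $L^\beta u=\Lambda$, with an elliptic operator $L$ and white noise $\Lambda$. For Gaussian noise in dimension $d\le3$, one realization does not even identify a constant range parameter.

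We show that the situation is reversed if $\beta>d/4$ is not an integer and $\Lambda$ is pure-jump L\'evy noise without drift whose L\'evy measure is infinite and atomless. Consider smooth coefficients on a bounded, piecewise smooth Lipschitz domain, with Dirichlet or Neumann boundary conditions. Then almost every realization, restricted to an arbitrarily small ball, determines $\beta$, the domain, the boundary condition and the coefficients everywhere, up to a scale factor and a volume-preserving change of coordinates that fixes the ball. For isotropic operators the change of coordinates is trivial. Neither the L\'evy measure nor the coefficients in the ball need to be known. For $d\le3$ we show that the result fails if the noise has a Gaussian part and that, for symmetric normal inverse Gaussian noise, it fails for integer $\beta$ and for rational SPDE approximations of every degree.
\end{abstract}

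\maketitle

\section{Introduction}

Spatial data often consist of a single realization of a random field, recorded on a part of the region where the field lives. How much of the model such data can reveal is a basic question of spatial statistics. It is most pressing for non-stationary models, whose parameters are functions.

In the stochastic partial differential equation (SPDE) approach of \citet{lrl}, the field solves
\begin{equation}\label{e:spde}
 L^\beta u=\Lambda\quad\text{in }\cD\subset\bbR^d,
 \qquad Lu=-\nabla\cdot(H\nabla u)+\kappa^2u,
\end{equation}
where $\Lambda$ is white noise. The functions $H$ and $\kappa$ govern the local anisotropy and range \citep{fuglstad}, and $\beta$ governs the smoothness. \citet{bk20} made non-integer exponents available for inference by approximating $L^{-\beta}$ with a rational function of $L$. They also proved that, for Gaussian noise and $d\le 3$, changing a constant $\kappa$ leads to an equivalent law. Thus $\kappa$ cannot be identified even if $u$ is observed without error on all of $\cD$. As a direction for further work they named fractional versions of the non-Gaussian models of \citet{bolin14} and \citet{wb15}, in which $\Lambda$ is Laplace or normal inverse Gaussian (NIG) noise.

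In this work we show that a fractional exponent combined with pure-jump noise makes the whole operator identifiable from one realization, also where there are no data. Suppose that the coefficients are smooth, the domain is bounded, Lipschitz and piecewise smooth, and $\beta\notin\bbN$. Suppose further that the noise has no drift and an infinite, atomless L\'evy measure. Let $B\subset\cD$ be any ball. Theorem~\ref{thm:main} states that, almost surely,
\[
 u|_B\quad\text{determines}\quad \beta,\ \cD,\ H,\ \kappa\ \text{ and the boundary condition},
\]
up to a scale factor and a volume-preserving change of coordinates outside $B$. These two operations do not change the data, so the conclusion cannot be improved. If $H=I$ is known, both disappear, and $u|_B$ determines the set $\cD$ and the function $\kappa$ on it.

The theorem is a pathwise statement. We describe a class of noise paths which has probability one under every admissible noise law, and we prove uniqueness within this class. One reconstruction map therefore serves all models simultaneously, which is more than mutual singularity of their laws. There is no analyticity assumption, no condition on the size or position of $B$, and no genericity assumption on the operator.

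The proof has three steps. First, the singularities of $u$ in $B$ identify $\beta$, the operator in $B$ and the noise in $B$. Second, because $\beta\notin\bbN$, the pair $(u|_B,\Lambda|_B)$ determines the wave $e^{it\sqrt L}\Lambda$ in $B$ at all times, although the data have no time axis. Third, every jump of $\Lambda$ acts as a point source for this wave. We prove that a Fourier integral operator which maps one pure-jump path to another must come from a change of variables, and use this to carry the identification along rays up to the boundary.

Earlier work is discussed in \S\ref{sec:earlier}, and \S\ref{sec:main} contains the model and the main theorem. In \S\ref{sec:inference} we draw consequences for inference, including a consistent estimator for isotropic models on a known domain. In \S\ref{sec:limits} we show that a Gaussian component, an integer exponent or a rational approximation can each destroy the effect. Open questions are collected in \S\ref{sec:discussion}. The longer proofs are given in four appendices.

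\section{Identifiability in the fractional case until now}\label{sec:earlier}

For Gaussian fields, identifiability is decided by equivalence of measures. \citet{zhang} treated the Mat\'ern class, \citet[Theorem~6.1]{bk20} its SPDE version on a bounded domain, and \citet{bk23} the case of variable coefficients. Non-stationary features can be estimated from one Gaussian realization if they affect its local behavior, as for the deformations of \citet{anderes}. Such results concern the region where the field is observed.

That a fractional operator carries information about remote coefficients is known from the fractional Calder\'on problem \citep{gsu}. A potential is determined by one measurement if the input and the leading part of the operator are known \citep{grsu}. \citet{fgku} recover a closed Riemannian manifold from the responses to all sources in a small open set on which the metric is known. In statistical terms, data of this kind correspond to the covariance function on $B\times B$, that is, to infinitely many replicates. For a known fractional Helmholtz operator, \citet{lili} recover the local strength of a random source from one realization.

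The closest results on unknown coefficients and a single source concern evolution equations. \citet{hlo} recover a metric from one wave generated by a known, specially designed sum of point sources, and \citet{hlos} use time averages of a wave driven by space-time white noise. \citet{dehoop} reconstruct simple manifolds from the arrival times at the boundary of signals from unknown point sources. \citet{fk} recover both the coefficients and an unknown initial state on a closed manifold. They require geometric conditions on the observation set, such as geometric control and a condition on antipodal points, together with genericity assumptions. In our problem the source is unknown, the data are one static function, and the window is arbitrary.

We borrow several tools. The moment argument in Appendix~\ref{app:moment} is that of \citet{gu} and \citet{fgku}. Lemma~\ref{lem:wiener} combines Wiener's theorem on the atoms of a measure with the idea of microlocal defect measures \citep{gerard}. The principle that non-Gaussian sources make a linear mixing identifiable is familiar from independent component analysis \citep{comon}. The new ingredients are the rigidity results of Appendix~\ref{app:rigid} and their use in Appendix~\ref{app:proof}.

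\section{Reconstruction of fractional SPDE models}\label{sec:main}

\subsection{The equation and the noise}

Let $d\in\bbN$. We consider \eqref{e:spde} under the following assumptions.
\begin{enumerate}[label=\Roman*.]
\item $\cD$ is a bounded, connected Lipschitz domain. The points near which $\partial\cD$ is a $C^\infty$ hypersurface are dense in $\partial\cD$.
\item $H$ and $\kappa$ are restrictions of $C^\infty$ functions on $\bbR^d$. On $\overline\cD$, the matrix $H$ is symmetric and positive definite and $\kappa>0$. The operator $L$ is the self-adjoint operator in $L_2(\cD)$ with form domain $H^1_0(\cD)$ (Dirichlet) or $H^1(\cD)$ (Neumann).
\item $\beta>d/4$ and $\beta\notin\bbN$.
\item $\Pi$ is an infinite, atomless measure on $\bbR\setminus\{0\}$ with $\int\min\{1,a^2\}\,\Pi(\rd a)<\infty$, and $\int_{\eps<|a|\le1}a\,\Pi(\rd a)$ has a finite limit as $\eps\to0$.
\end{enumerate}
Assumption I covers smooth domains and convex polytopes. For $s\ge0$, let $X_s:=\mathscr D(L^s)$ and let $X_{-s}$ be its dual. Elements of $X_{-s}$ restrict to distributions on $\cD$.

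Let $\{(x,a(x))\}$ be the points of a Poisson process on $\cD\times(\bbR\setminus\{0\})$ with intensity $\rd x\,\Pi(\rd a)$, and set $a(x):=0$ at all other locations. The noise is
\begin{equation}\label{e:noise}
 \Lambda=\lim_{\eps\to0}\sum_{|a(x)|>\eps}a(x)\,\delta_x .
\end{equation}
After subtraction of its mean, the sum over $\eps<|a(x)|\le1$ is a martingale in $X_{-s}$ as $\eps$ decreases. Its second moment is at most $\operatorname{tr}(L^{-2s})\int_{|a|\le1}a^2\,\Pi(\rd a)$, which is finite for $s>d/4$ by Weyl's law. Hence \eqref{e:noise} converges almost surely in these spaces, and $u=L^{-\beta}\Lambda\in L_2(\cD)$. Examples are NIG and generalized asymmetric Laplace noise with location parameter zero, gamma noise and symmetric stable noise.

\subsection{Regular noise paths}

For a compactly supported distribution $g$ on $\bbR^d$ define the seminorm
\[
 [g]:=\limsup_{R\to\infty}\Bigl(R^{-d}\int_{|\xi|\le R}|\widehat g(\xi)|^2\,\rd\xi\Bigr)^{1/2}.
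\]
Let $U$ be open and let $a\colon U\to\bbR$ be square summable over compact subsets. We call a distribution $f$ on $U$ \emph{atomic with weights $a$} if there are finite sets $S_k\uparrow\{a\ne0\}$ such that
\[
 \Bigl[\zeta\Bigl(f-\sum_{x\in S_k}a(x)\delta_x\Bigr)\Bigr]\to0
 \qquad\text{for all }\zeta\in C_c^\infty(U).
\]
The points with $a(x)\neq0$ are its \emph{atoms}. We write $n(Q,\eps):=\#\{x\in Q:|a(x)|>\eps\}$.

\begin{definition}\label{def:regular}
A distribution $\Lambda$ on $\cD$ is \emph{regular} if there is a square summable function $a\colon\cD\to\bbR$ with the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item Formula \eqref{e:noise} holds in the sense of distributions.
\item $\Lambda$ is atomic with weights $a$.
\item There is a nonincreasing function $M$ with $M(\eps)\to\infty$ as $\eps\to0$ such that, for all sufficiently small $\eps$ and all axis-parallel cubes $Q\subset\cD$,
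\[
 \bigl|n(Q,\eps)-|Q|\,M(\eps)\bigr|\le M(\eps)^{2/3}.
\]
\item Distinct atoms have distinct values of $|a|$.
\end{enumerate}
\end{definition}

Regularity does not refer to $H$, $\kappa$, $\beta$ or $\Pi$, and it is preserved under multiplication by a nonzero constant. By (R3), the atoms of a regular distribution are dense. The next result is proven in Appendix~\ref{app:paths}.

\begin{proposition}\label{prop:regular}
Under assumption IV, the noise \eqref{e:noise} is almost surely regular.
\end{proposition}

\subsection{The reconstruction theorem}

\begin{theorem}\label{thm:main}
For $i\in\{1,2\}$, let $\cD_i$, $L_i$ and $\beta_i$ satisfy I--III, let $\Lambda_i\in \mathscr D(L_i^{\beta_i})'$ be regular, and put $u_i=L_i^{-\beta_i}\Lambda_i$. Suppose that $u_1=u_2$ on an open ball $B\subset\cD_1\cap\cD_2$. Then $\beta_1=\beta_2$ and the boundary conditions are of the same type. Moreover, there are a constant $c>0$ and a $C^\infty$ diffeomorphism $\Phi\colon\cD_1\to\cD_2$, with $\Phi|_B=\mathrm{id}$ and $|\det D\Phi|=1$, such that
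\begin{equation}\label{e:gauge}
 H_2\circ\Phi=c\,D\Phi\,H_1\,D\Phi^\top,\qquad
 \kappa_2^2\circ\Phi=c\,\kappa_1^2,\qquad
 u_2\circ\Phi=u_1\qquad\text{in }\cD_1 .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. We call two models \emph{isomorphic} if they have the same exponent and type of boundary condition, and the first two identities in \eqref{e:gauge} hold for some such $c$ and $\Phi$. By Proposition~\ref{prop:regular} and Theorem~\ref{thm:main}, there is one map on $L_2(B)$ which, under every model satisfying I--IV with $B\subset\cD$, almost surely sends $u|_B$ to the isomorphism class of that model.

\begin{remark}
The ambiguity is unavoidable. Given one model, any $c>0$ and any volume-preserving diffeomorphism of $\bbR^d$ that fixes $B$ pointwise define a second model through \eqref{e:gauge}. Its noise $c^\beta\Lambda_1\circ\Phi^{-1}$ again satisfies IV, and it produces the same data in $B$.
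\end{remark}

\begin{corollary}\label{cor:iso}
If in Theorem~\ref{thm:main} the operators are isotropic, $H_i=h_iI$ with scalar functions $h_i$, then $\cD_1=\cD_2$, $h_2=ch_1$, $\kappa_2^2=c\kappa_1^2$ and $u_1=u_2$.
\end{corollary}

\begin{proof}
By \eqref{e:gauge}, $D\Phi\,D\Phi^\top$ is a positive multiple of $I$. Its determinant is one, so $D\Phi$ is orthogonal. A smooth Euclidean isometry of a connected open set is affine, and $\Phi$ is the identity on $B$.
\end{proof}

\section{Consequences for inference}\label{sec:inference}

\subsection{Parameter identifiability}

The following is the counterpart of the Gaussian equivalence theorem of \citet{bk20}.

\begin{corollary}\label{cor:singular}
Let two models satisfy I--IV on domains containing $B$. If they are not isomorphic, then the laws of $u_1|_B$ and $u_2|_B$ are mutually singular.
\end{corollary}

\begin{proof}
For each model choose a Borel set of Poisson configurations of probability one on which the noise is regular. The images of these sets in $L_2(B)$ are analytic, hence universally measurable. They are disjoint by Theorem~\ref{thm:main}.
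\end{proof}

For example, let $H=I$. Adding a small bump to $\kappa$ far away from $B$, or moving a remote face of a polytope $\cD$, makes the law of the data singular to what it was.

\subsection{Estimation from noisy observations}

Suppose that we observe
\begin{equation}\label{e:obs}
 y_j=u(s_j)+e_j,\qquad j=1,\dots,N,
\end{equation}
where the $s_j$ are uniformly distributed on $B$, the $e_j$ are identically distributed with mean zero and finite variance, and all these variables and $u$ are independent.

\begin{corollary}\label{cor:est}
Let $d\le3$ and assume I--IV, with $\cD$, the boundary condition and $\Pi$ known. Let $L^\beta(\tau u)=\Lambda$, where $\tau>0$ is an unknown constant, $H=hI$, and $h=1$ at the center of $B$. Let $\vartheta=(\beta,h,\kappa)$ range over a $\sigma$-compact set $\Theta\subset\bbR\times C^\infty(\overline\cD)^2$ of such parameters. Then there are estimators $\widehat\vartheta_N$ based on \eqref{e:obs} such that, for every $\vartheta\in\Theta$ and $\tau>0$, almost surely $\widehat\vartheta_N\to\vartheta$ in $\bbR\times C^\infty(\overline\cD)^2$.
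\end{corollary}

The proof is in Appendix~\ref{app:stat}. One may take for $\Theta$ all admissible $\beta$ and all $h,\kappa$ in the Gevrey class of order two. This class contains bump functions, so the coefficients in $B$ do not determine those outside $B$.

\section{Gaussian, non-fractional and rational models}\label{sec:limits}

The L\'evy measure has to be infinite, since otherwise $u=0$ with positive probability under every model. The next result, proven in Appendix~\ref{app:stat}, shows that the absence of a Gaussian part and the condition $\beta\notin\bbN$ cannot be dropped either.

\begin{proposition}\label{prop:limits}
Let $d\le3$ and let $L_1,L_2$ satisfy I--II with the same domain, boundary condition and $H$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Let $H=I$, let $\kappa_1,\kappa_2$ be constants and let $\beta>d/4$. Let $\Lambda$ satisfy IV and let $\mathcal W$ be Gaussian white noise independent of $\Lambda$. For $\sigma>0$, the laws of $L_i^{-\beta}(\Lambda+\sigma\mathcal W)$, $i=1,2$, on $L_2(\cD)$ are equivalent.
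\item Let $\kappa_2^2-\kappa_1^2\in C_c^\infty(\cD\setminus\overline B)$ and let $\Lambda$ be symmetric NIG noise. Let $r$ be a real rational function with $r(\infty)=0$ and no pole in the spectrum of $L_1$ or $L_2$. Then the laws of $(r(L_i)\Lambda)|_B$, $i=1,2$, are equivalent.
\end{enumerate}
\end{proposition}

Part (b) covers $r(\lambda)=\lambda^{-\beta}$ with $\beta\in\bbN$. It also covers the rational approximations $P_\ell^{-1}P_r$ of \citet{bk20} of every degree, before discretization in space. However accurate such an approximation is in mean square, it does not share the identifiability of the fractional model.

\section{Discussion}\label{sec:discussion}

We have shown that, under assumptions I--IV, a small window of one realization determines a fractional SPDE operator and its domain up to isomorphism. The choice between Gaussian and pure-jump noise thus affects what can be learned, even if the two fields have the same covariance function. With pure-jump noise, so does the choice between an integer and a non-integer exponent.

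Our results are qualitative. We have not derived rates, and the estimator of Corollary~\ref{cor:est} is not designed for computation. In view of the exponential instability of the fractional Calder\'on problem \citep{rs}, we expect slow convergence far from the window. The proof uses smooth coefficients, so it does not cover the Lipschitz coefficients allowed by \citet{bk20}. It also does not cover an unknown drift in the noise or an unknown mean of the field, because the argument of Appendix~\ref{app:moment} needs exact equality of both $u$ and $\Lambda$ in the window. Another open question is how fast the degree of a rational approximation must grow with $N$ to preserve consistency.

\appendix

\section{Atomic distributions and the paths of the noise}\label{app:paths}

We use the calculus of pseudodifferential operators ($\Psi$DOs) and Fourier integral operators (FIOs) from \citet[\S18.1 and \S25.3]{hormander}. All operators are classical, and cutoffs are inserted so that their kernels have compact support. The principal symbol of $A$ is $\sigma_A$. We write $f\equiv g$ near a covector $\rho$ if $\rho\notin\operatorname{WF}(f-g)$, and likewise for operators whose difference is microlocally smoothing. For a diffeomorphism $\Psi$ we put $\Psi^*f:=f\circ\Psi$, $J_\Psi:=|\det D\Psi|$ and $\Psi_\sharp(x,\xi):=(\Psi(x),D\Psi(x)^{-\top}\xi)$.

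\begin{lemma}\label{lem:wiener}
\begin{enumerate}[label=\upshape(\alph*)]
\item If $g\in H^{-d/2}$, then $[g]=0$. If $[g]<\infty$, then $g\in H^s$ for all $s<-d/2$.
\item If $F$ is bounded on $H^d$ and on $H^{-d}$, then $[Fg]\le C_F[g]$.
\item If $f$ is atomic with weights $a$, then $\Psi^*f$ is atomic with weights $(a\circ\Psi)/J_\Psi$.
\item If $f,f'$ are atomic on $U$ with weights $a,a'$, and $A,A'$ are $\Psi$DOs of order zero on $U$, then
\begin{equation}\label{e:wiener}
 [Af+A'f']^2=\sum_x\int_{|\xi|\le1}\bigl|a(x)\sigma_A(x,\xi)+a'(x)\sigma_{A'}(x,\xi)\bigr|^2\rd\xi .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_0$ be the Fourier projection onto $|\xi|<1$, and $\Delta_k$ the one onto $2^{k-1}\le|\xi|<2^k$. Then $[g]$ is comparable to $\limsup_k2^{-kd/2}\|\Delta_kg\|_{L_2}$, which gives (a). In (b) we have $\|\Delta_kF\Delta_l\|\le C2^{-d|k-l|}$, so
\[
 2^{-kd/2}\|\Delta_kFg\|_{L_2}\le C\sum_l2^{-d|k-l|/2}\,2^{-ld/2}\|\Delta_lg\|_{L_2},
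\]
and we let $k\to\infty$. Part (c) follows from (b) and $\Psi^*\delta_{\Psi(x)}=\delta_x/J_\Psi(x)$.

For (d), note that $\widehat{A\delta_x}(\xi)=e^{-ix\cdot\xi}(\sigma_A(x,\xi)+O(|\xi|^{-1}))$. If there are finitely many atoms, we substitute $\xi\mapsto R\xi$ in the definition of the seminorm. The terms involving two different points vanish in the limit by the Riemann--Lebesgue lemma, which leaves \eqref{e:wiener}. The general case follows from (b) and the square summability of the weights.
\end{proof}

By \eqref{e:wiener}, the weights of an atomic distribution are unique. If its atoms are dense, it is nowhere microlocally smooth.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Property (R1) holds by construction, and (R4) holds because $\Pi$ is atomless. Square summability follows from $\int\min\{1,a^2\}\,\Pi(\rd a)<\infty$.

If the atoms are listed by decreasing $|a|$, their locations form an infinite sequence of independent uniform points in $\cD$. By the inequality of \citet{kiefer} and the Borel--Cantelli lemma, the number of the first $n$ points in a box differs from its mean by $O(\sqrt{n\log n})$, almost surely and uniformly over all axis-parallel boxes. This gives (R3) with $M(\eps)=n(\cD,\eps)/|\cD|$.

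For (R2), fix $\eps=1/k$ and let $Y$ be the compensated sum of the jumps with $|a|\le\eps$, regarded as a distribution on $\bbR^d$. On $\cD$ it differs from $\Lambda-\sum_{|a(x)|>\eps}a(x)\delta_x$ by a constant. The product formula for compensated Poisson integrals \citep[see][Chapter~12]{lp} gives
\[
 \pi^{-d/2}R^{-d}\int e^{-|\xi|^2/R^2}|\widehat Y(\xi)|^2\,\rd\xi=\sum_{|a(x)|\le\eps}a(x)^2+I_R ,
\]
where $I_R$ is the double Wiener--It\^o integral of $aa'e^{-R^2|x-x'|^2/4}$ over $|a|,|a'|\le\eps$. Its second moment is $O(R^{-d})$, so $I_{2^l}\to0$ almost surely. Comparing each $R$ with the next power of two yields $[Y]^2\le C_d\sum_{|a(x)|\le\eps}a(x)^2$. The right-hand side tends to zero as $k\to\infty$, and (R2) follows from Lemma~\ref{lem:wiener}(a),(b).
\end{proof}

\section{Rigidity of pure-jump noise}\label{app:rigid}

\begin{proposition}\label{prop:rigid}
Let $f_1,f_2$ be atomic with weights $a_1,a_2$ and with dense atoms. Let $\chi$ be a homogeneous canonical transformation defined near $\rho=(x_1,\xi_1)$, and let $F$ be an FIO of order $m\in\bbR$ associated with $\chi$ and elliptic at $\rho$. Suppose that $f_2\equiv Ff_1$ near $\chi(\rho)$. Then:
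\begin{enumerate}[label=\upshape(\alph*)]
\item $m=0$, and $\chi=\Psi_\sharp$ near $\rho$ for a diffeomorphism $\Psi$ defined near $x_1$.
\item Near $\rho$, the operator $P:=\Psi^*F$ is a $\Psi$DO whose principal symbol is a real, nonvanishing function $b(x)$, and $a_2\circ\Psi=J_\Psi\,b\,a_1$ near $x_1$.
\item If $\Psi^*f_2=bf_1$ near $x_1$, then $P\equiv b$ near $\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a small conic neighborhood $\Gamma$ of $\rho$ which is the product of a ball and a convex cone. Let $F'$ be a microlocal parametrix of $F$ on a slightly larger set. For every $\Psi$DO $A$ of order zero with microsupport in $\chi(\Gamma)$, Egorov's theorem shows that $A^\chi:=F'AF$ is a $\Psi$DO of order zero with principal symbol $\sigma_A\circ\chi$. Modulo smooth functions,
\begin{equation}\label{e:egorov}
 Af_2=FA^\chi f_1,\qquad A^\chi f_1=F'Af_2 .
\end{equation}
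Recall that $F$ maps $H^s$ to $H^{s-m}$ for all $s$. If $m<0$, Lemma~\ref{lem:wiener}(a) gives $[Af_2]=0$ for all these $A$. This contradicts \eqref{e:wiener}, because the atoms are dense. The second identity in \eqref{e:egorov} excludes $m>0$ in the same way.

Thus $m=0$. By \eqref{e:egorov} and Lemma~\ref{lem:wiener}(b), $[Af_2]$ and $[A^\chi f_1]$ are comparable, with constants independent of $A$. On the cosphere bundle let
\[
 \mu_i:=\sum_xa_i(x)^2\,\delta_x\otimes(\text{surface measure}).
\]
By \eqref{e:wiener}, the integrals $\int|\sigma_A|^2\,\rd\mu_2$ and $\int|\sigma_A\circ\chi|^2\,\rd\mu_1$ are comparable. Hence $\chi$ maps $\mu_1|_\Gamma$ to a measure equivalent to $\mu_2|_{\chi(\Gamma)}$.

Write $\chi=(y,\eta)$ and let $x$ be an atom of $f_1$. For almost every $\xi$, the point $y(x,\xi)$ then belongs to the countable set of atoms of $f_2$. The derivative of a smooth map vanishes almost everywhere on each of its level sets, so $\partial_\xi y(x,\cdot)=0$. Since the atoms are dense, $\partial_\xi y=0$ on $\Gamma$, that is, $y=\Psi(x)$. As $\chi$ is a diffeomorphism, $D\Psi$ is invertible. A homogeneous canonical transformation satisfies $\eta\cdot\rd y=\xi\cdot\rd x$, whence $\eta=D\Psi^{-\top}\xi$. After shrinking $\Gamma$, this proves (a).

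The FIO $P$ is associated with the identity, so it is a $\Psi$DO on $\Gamma$. For $A$ with microsupport in $\Gamma$ we have $[A\Psi^*f_2-APf_1]=0$. By Lemma~\ref{lem:wiener}(c),(d),
\[
 a_2(\Psi(x))/J_\Psi(x)=\sigma_P(x,\xi)\,a_1(x)\qquad\text{for all }(x,\xi)\in\Gamma .
\]
So $\sigma_P$ is real and independent of $\xi$ over the atoms, and therefore on all of $\Gamma$. It does not vanish, by ellipticity. This proves (b).

In case (c), $(P-b)f_1\equiv0$ on $\Gamma$, after shrinking $\Gamma$ again. Suppose that the symbol of $P-b$ has a homogeneous term that does not vanish identically on $\Gamma$, and take the one of highest degree. Wherever this term is nonzero, $P-b$ is microlocally elliptic and $f_1$ is microlocally smooth, which is impossible.
\end{proof}

The next lemma uses the spatial homogeneity of the noise to determine the Jacobian.

\begin{lemma}\label{lem:count}
Let $\Lambda_1,\Lambda_2$ be regular, with weights satisfying $a_1=a_2$ on $B$. Let $\Psi$ be a diffeomorphism between open subsets of $\cD_1$ and $\cD_2$ with $|a_2\circ\Psi|=J_\Psi^{1/2}|a_1|$. Then $J_\Psi=1$.
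\end{lemma}

\begin{proof}
Property (R3) for a cube in $B$ gives $M_2=M_1(1+O(M_1^{-1/3}))$. Together with square summability, it also gives $\eps^2M_1(\eps)\to0$.

Suppose that $J_\Psi(x_0)\ne1$. Exchanging the two models if necessary, we may assume that $J_\Psi(x_0)<1$. For small $\eps$, let $Q$ be the cube with center $x_0$ and side $r:=M_1(\eps)^{-1/(6d+3)}$. Put $\theta:=\min_QJ_\Psi^{1/2}$ and $\eps':=\theta\eps$. The hypothesis gives $n_1(Q,\eps)\le n_2(\Psi(Q),\eps')$. The set $\Psi(Q)$ is covered by $O(r^{-d})$ grid cubes of side $r^2$, of total volume at most $(1+Cr)\theta^2r^d$. Both $M_1(\eps)^{-1/3}$ and $M_2(\eps')^{-1/3}$ are $O(r^{2d+1})$, so (R3) yields
\[
 M_1(\eps)\le(1+Cr)\,\theta^2M_1(\eps'),
 \quad\text{that is,}\quad
 \eps^2M_1(\eps)\le(1+Cr)\,\eps'^2M_1(\eps').
\]
Iterate the map $\eps\mapsto\eps'$ from a small starting value, obtaining $\eps_k$ and $r_k$. Since $\theta$ stays bounded away from one, $\eps_k\to0$ and $M_1(\eps_k)$ grows at least geometrically. Hence $\prod_k(1+Cr_k)<\infty$, and $\eps_k^2M_1(\eps_k)$ is bounded away from zero. This is a contradiction.
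\end{proof}

\section{Proof of the reconstruction theorem}\label{app:proof}

\subsection{Two standard facts}

Extend the coefficients of $L$ smoothly to a flat torus containing $\overline\cD$, keeping them positive, and call the resulting operator $\widetilde L$. Let $\varphi_t$ be the Hamilton flow of $(\xi^\top H\xi)^{1/2}$, continued by reflection at the boundary. Its trajectories, the \emph{rays}, project to unit-speed geodesics of the metric $H^{-1}$. A ray segment is \emph{admissible} if it starts and ends over $\cD$ and meets $\partial\cD$ at most once, transversally and at a smooth point.

\begin{enumerate}[label=(F\arabic*)]
\item For $s\in\bbR$, $\widetilde L^s$ is a $\Psi$DO with principal symbol $(\xi^\top H\xi)^s$, whose full symbol is computed locally from the coefficients \citep{seeley}. For $u\in L_2(\cD)$ and $\zeta\in C_c^\infty(\cD)$, the difference $L^su-\widetilde L^s(\zeta u)$ is smooth in the interior of $\{\zeta=1\}$.
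\item Suppose that the ray from $\rho$ to $\varphi_t(\rho)$ is admissible. Then there is an FIO $T$ of order zero, associated with $\varphi_t$ near $\rho$, such that $e^{-it\sqrt L}f\equiv Tf$ near $\varphi_t(\rho)$ for all $f\in\bigcup_sX_{-s}$. Microlocally, $T$ is unitary and commutes with $L$.
\end{enumerate}

To see the second statement in (F1), write $\omega^{2s}$ on the spectra of $\sqrt L$ and $\widetilde L^{1/2}$ as $\psi_0(\omega)+\psi_1(\omega)$. Here $\psi_0$ is an even symbol whose Fourier transform has small support, and $\psi_1$ is a Schwartz function. The contributions of $\psi_0$ agree locally by finite speed of propagation, and those of $\psi_1$ are smooth. Fact (F2) is the geometrical optics parametrix; see \citet{chazarain} and \citet{gm} for transversal reflection. It is constructed in a neighborhood of the ray with a smoothing error, so the rest of the boundary plays no role. Its last two properties are inherited from $e^{-it\sqrt L}$.

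We also use unique continuation: a solution of $(L-\lambda)h=0$ on a connected open set that vanishes on a nonempty open subset is zero \citep{aronszajn}.

\subsection{The operator and the noise in the window}

Since $u_1=u_2$ on $B$, (F1) shows that $\Lambda_2\equiv F\Lambda_1$ over $B$, where $F:=\widetilde L_2^{\beta_2}\widetilde L_1^{-\beta_1}$. We apply Proposition~\ref{prop:rigid}(a),(b) at every covector over $B$, with $\chi=\mathrm{id}$. It gives $\beta_1=\beta_2=:\beta$. It also shows that
\[
 b:=(\xi^\top H_2\xi/\xi^\top H_1\xi)^\beta
\]
satisfies $a_2=ba_1$ on $B$. Thus $b$ is independent of $\xi$ at the atoms, and hence on all of $B$.

We claim that $\Lambda_2=b\Lambda_1$ on $B$. If $b$ is constant, this follows from (R1). Otherwise there are cubes $Q',Q''\subset B$ and numbers $b'<b''$ with $b\le b'$ on $Q'$ and $b\ge b''$ on $Q''$. Then $n_1(Q'',\eps/b'')\le n_2(Q'',\eps)$ and $n_2(Q',\eps)\le n_1(Q',\eps/b')$. By (R3),
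\[
 M_1(\eps/b'')\le(1+o(1))\,M_2(\eps)\le(1+o(1))\,M_1(\eps/b').
\]
Iteration gives $M_1(\eps)=O(\eps^{-1/2})$. So $a_1$ and $a_2=ba_1$ are absolutely summable on compact subsets of $B$, and the claim again follows from (R1).

By Proposition~\ref{prop:rigid}(c), $\widetilde L_2^\beta\equiv b\widetilde L_1^\beta$ over $B$. Both powers are self-adjoint, so the commutator of $b$ and $\widetilde L_1^\beta$ is smoothing over $B$. Its principal symbol is a nonvanishing multiple of $\xi^\top H_1\nabla b$. Hence $b=c^\beta$ is constant and $H_2=cH_1$ on $B$. With $q:=\kappa_2^2-c\kappa_1^2$, the operator $\widetilde L_2^\beta-(c\widetilde L_1)^\beta$ has order $2\beta-2$ over $B$, with principal symbol $\beta q\,(\xi^\top H_2\xi)^{\beta-1}$. It is smoothing, so $q=0$ on $B$.

Replacing $(L_1,\Lambda_1)$ by $(cL_1,c^\beta\Lambda_1)$ affects neither $u_1$ nor regularity. From now on we may therefore assume that
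\begin{equation}\label{e:window}
 L_1=L_2,\qquad u_1=u_2,\qquad\Lambda_1=\Lambda_2,\qquad a_1=a_2\qquad\text{on }B .
\end{equation}

\subsection{The spectral components in the window}\label{app:moment}

Let $u_{i,\lambda}$ be the orthogonal projection of $u_i$ onto $\ker(L_i-\lambda)$. We show that
\begin{equation}\label{e:spectral}
 u_{1,\lambda}=u_{2,\lambda}\quad\text{on }B\qquad\text{for all }\lambda>0 .
\end{equation}
Fix $\phi\in C_c^\infty(B)$ and put $g(t):=(u_1,e^{-tL_1}\phi)-(u_2,e^{-tL_2}\phi)$. By finite speed of propagation and \eqref{e:window}, the two functions $(u_i,\cos(s\sqrt{L_i})\phi)$ agree for small $|s|$. The identity
\[
 e^{-t\lambda}=(4\pi t)^{-1/2}\int_\bbR e^{-s^2/(4t)}\cos(s\sqrt\lambda)\,\rd s
\]
then gives $|g(t)|\le Ce^{-\delta/t}$ for some $\delta>0$. The function $g$ also decays exponentially as $t\to\infty$. For $\operatorname{Re}z>0$,
\[
 \int_0^\infty g(t)\,t^{z-1}\,\rd t=\Gamma(z)\bigl\{(u_1,L_1^{-z}\phi)-(u_2,L_2^{-z}\phi)\bigr\},
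\]
with bilinear pairings. The integral and the term in braces are entire in $z$, so the identity extends to all $z$ other than the poles of $\Gamma$.

Take $z=-\beta-k$ with $k\in\bbN_0$. This is not a pole, because $\beta\notin\bbN$. The term in braces equals $\langle\Lambda_1-\Lambda_2,L_1^k\phi\rangle=0$. Hence all moments of $s\mapsto s^{\beta-1}g(1/s)$ on $(0,\infty)$ vanish. This function decays exponentially, so its Fourier transform is analytic in a strip and vanishes to infinite order at zero. Therefore $g=0$, and \eqref{e:spectral} follows from the uniqueness of the coefficients of a Dirichlet series.

\subsection{Transport along rays}

A \emph{match} is a volume-preserving diffeomorphism $\Phi$ from an open set $U\subset\cD_1$ onto an open subset of $\cD_2$ such that, on $U$,
\[
 L_1\Phi^*=\Phi^*L_2\ \text{ as differential operators},\qquad
 u_{1,\lambda}=\Phi^*u_{2,\lambda}\ \text{ for all }\lambda .
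\]
By \eqref{e:window} and \eqref{e:spectral}, the identity on $B$ is a match. Comparing principal symbols shows that a match is an isometry for the metrics $H_i^{-1}$. The series
\[
 w_j(t):=e^{it\sqrt{L_j}}\Lambda_j=\sum_\lambda\lambda^\beta e^{it\sqrt\lambda}\,u_{j,\lambda},\qquad j=1,2,
\]
converge in the sense of distributions, so $w_1(t)=\Phi^*w_2(t)$ on $U$ for all $t$. Taking $t=0$ and using Lemma~\ref{lem:wiener}, we find that
\begin{equation}\label{e:labels}
 a_1=a_2\circ\Phi\quad\text{on }U .
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\Phi$ be a match on $U$ and let $\rho$ be a nonzero covector over $U$. Suppose that the ray of $L_1$ from $\rho$ and the ray of $L_2$ from $\Phi_\sharp\rho$ are both admissible on $[0,t]$. Then
\[
 \varphi_t^2\circ\Phi_\sharp\circ\varphi_{-t}^1=\Psi_\sharp\quad\text{near }\varphi^1_t(\rho)
\]
for a volume-preserving local diffeomorphism $\Psi$ with $L_1\Psi^*=\Psi^*L_2$ and $|a_2\circ\Psi|=|a_1|$.
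\end{lemma}

\begin{proof}
Let $T_1,T_2$ be the operators from (F2). Then $\Lambda_j\equiv T_jw_j(t)$ at the end of the $j$th ray. Consequently $\Lambda_2\equiv F\Lambda_1$ with $F:=T_2(\Phi^{-1})^*T_1^*$, where $T_1^*$ is the adjoint of $T_1$. This FIO is associated with the canonical transformation in the statement. Microlocally, it is unitary and $L_2F\equiv FL_1$.

Proposition~\ref{prop:rigid} provides $\Psi$ and $b$ with $F\equiv(\Psi^{-1})^*P$, $\sigma_P=b$ and $a_2\circ\Psi=J_\Psi ba_1$. The principal symbol of $F^*F$ is $J_\Psi b^2$, so $J_\Psi b^2=1$ and $|a_2\circ\Psi|=J_\Psi^{1/2}|a_1|$. Lemma~\ref{lem:count} gives $J_\Psi=1$. Thus $b$ is one of the constants $\pm1$ on a connected neighborhood, and (R1) gives $\Psi^*\Lambda_2=b\Lambda_1$. By Proposition~\ref{prop:rigid}(c), $F\equiv b\,(\Psi^{-1})^*$. The differential operator $\Psi^*L_2(\Psi^{-1})^*-L_1$ is therefore smoothing on an open cone. Its symbol is a polynomial in $\xi$, so it vanishes near the base point of $\varphi_t^1(\rho)$.
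\end{proof}

\subsection{From the window to the whole domain}

By \eqref{e:labels} and (R4), two matches agree at every atom in their common domain. Since atoms are dense, they agree on all of it. The same holds for their inverses. Hence the union of all matches is a match $\Phi\colon\Omega_1\to\Omega_2$, and it is the identity on $B$.

\emph{Step 1: extension in the interior.} Let $K_i\subset\cD_i$ be compact. Choose $r>0$ such that, at each point of $K_i$, the exponential map $\exp^i$ of $H_i^{-1}$ sends the ball of radius $r$ diffeomorphically into $\cD_i$. We claim that if $z\in\Omega_1\cap K_1$ and $\Phi(z)\in K_2$, then the geodesic balls of radius $r$ about $z$ and $\Phi(z)$ lie in $\Omega_1$ and $\Omega_2$, respectively.

The map $\Xi:=\exp^2_{\Phi(z)}\circ\,D\Phi(z)\circ(\exp^1_z)^{-1}$ is a diffeomorphism between these balls, and it equals $\Phi$ near $z$. Let $x=\exp_z^1(tv)$ with a unit vector $v$ and $0<t<r$. Apply Lemma~\ref{lem:transport} to the ray along this geodesic, obtaining $\Psi$ near $x$. For $x'=\exp^1_z(t'v')$ close to $x$, follow the radial ray through $x'$ backwards for time $t$. It arrives over $\exp_z^1((t'-t)v')$, which is close to $z$. There $\Phi_\sharp$ maps it to the ray along $s\mapsto\exp^2_{\Phi(z)}(sD\Phi(z)v')$, and following this ray for time $t$ leads to $\Xi(x')$. So $\Psi=\Xi$ near $x$.

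It follows that $\Xi$ preserves volume and intertwines $L_1$ and $L_2$ on the whole ball. The function $u_{1,\lambda}-\Xi^*u_{2,\lambda}$ solves $(L_1-\lambda)h=0$ on the ball and vanishes near $z$, so it vanishes identically. Thus $\Xi$ is a match, which proves the claim.

\emph{Step 2: the boundaries correspond.} Suppose that there is a point $x_*\in\cD_1\cap\partial\Omega_1$, and let $x_n\in\Omega_1$ converge to $x_*$. By Step~1, the sequence $\Phi(x_n)$ has no limit point in $\cD_2$. Passing to a subsequence, $\Phi(x_n)\to y_*\in\partial\cD_2$. Choose $\delta>0$ such that the closed geodesic ball $K_1$ of radius $2\delta$ about $x_*$ is a compact subset of $\cD_1$. Since $\cD_2$ is a Lipschitz domain, $y_*$ has a neighborhood $V$ such that any two points of $V\cap\cD_2$ are joined in $\cD_2$ by a path of length less than $\delta$.

Fix $n$ such that $\Phi(x_n)\in V$ and $x_n$ is within distance $\delta$ of $x_*$, and consider such a path starting at $\Phi(x_n)$. As long as it stays in $\Omega_2$, its preimage stays in $K_1$, because $\Phi$ is an isometry. Step~1, with $K_2$ equal to the path, then shows that it never leaves $\Omega_2$. Hence $V\cap\cD_2\subset\Omega_2$ and $\Phi^{-1}(V\cap\cD_2)\subset K_1$.

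By assumption I, $V$ contains a smooth boundary point $y_0$. Let $y\in V$ lie at a small distance $s$ from $y_0$ on the inward normal geodesic, and put $z:=\Phi^{-1}(y)\in K_1$. The ray from $y$ towards $y_0$ is reflected and is back over $y$ at time $2s$. For small $s$, the corresponding ray from $z$ stays in $\cD_1$ and ends over a point $x\ne z$. Lemma~\ref{lem:transport} yields a local diffeomorphism $\Psi$ with $\Psi(x)=y$ and $|a_2\circ\Psi|=|a_1|$. By \eqref{e:labels}, $\Phi^{-1}\circ\Psi$ preserves $|a_1|$ near $x$. By (R4) it fixes all atoms near $x$, and therefore it fixes $x$. But it maps $x$ to $z$, a contradiction.

Since $\cD_1$ is connected, $\Omega_1=\cD_1$. By symmetry, $\Omega_2=\cD_2$.

\emph{Step 3: the boundary condition.} Summing $u_{1,\lambda}=\Phi^*u_{2,\lambda}$ over $\lambda$ gives $u_1=u_2\circ\Phi$. Since $\Phi$ is an isometry, $D\Phi$ and its inverse are bounded, so $\Phi^*$ maps $H_0^1(\cD_2)$ onto $H_0^1(\cD_1)$. Suppose that $L_1$ has Neumann and $L_2$ has Dirichlet conditions; the other case is symmetric. As $\Lambda_1\ne0$, some $u_{1,\lambda}$ is nonzero. It is a Neumann eigenfunction that belongs to $H^1_0(\cD_1)$. Its extension by zero thus solves $(\widetilde L_1-\lambda)h=0$ on the torus, which contradicts unique continuation. So the boundary conditions are of the same type. Undoing the scaling by $c$ gives \eqref{e:gauge} and completes the proof of Theorem~\ref{thm:main}. \qed

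\section{Consistency and equivalence of measures}\label{app:stat}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Put $\widehat w_N:=|B|N^{-1}\sum_{j\le N}y_j\delta_{s_j}$. Given $u$, this is an average of independent, identically distributed, square integrable elements of $H^{-2}(\bbR^d)$ with mean $1_Bu$. By Kolmogorov's criterion and Kronecker's lemma, almost surely
\begin{equation}\label{e:fit}
 \|\widehat w_N-1_Bu\|_{H^{-2}}\le N^{-1/4}\qquad\text{for all large }N.
\end{equation}

Let $L_0:=1-\Delta$, with the given boundary condition. The operators $L=-h\Delta-\nabla h\cdot\nabla+\kappa^2$ all have the domain $\mathscr D(L_0)$, and as maps from this space to $L_2(\cD)$ they depend continuously on $(h,\kappa)$. By the Heinz inequality, the spaces $X_s$ with $|s|\le1$ do not depend on $\vartheta$. The operator $L^{-\beta}$ is norm continuous in $\vartheta$ on $L_2(\cD)$, and it is locally bounded as a map $L_2(\cD)\to X_s$ for $s<\min\{\beta,1\}$. By interpolation and duality, the map
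\[
 G(\vartheta,f):=1_BL^{-\beta}f\in H^{-2}(\bbR^d)
\]
is continuous on $\Theta\times X$, where $X$ is the separable Fr\'echet space $\bigcap_{d/4<s\le1}X_{-s}$.

By Proposition~\ref{prop:regular} and inner regularity, there are increasing compact sets $C_m\subset X$ of regular paths whose union contains $\Lambda$ almost surely. Let compact sets $\Theta_m$ increase to $\Theta$, and put
\[
 K_m:=\Theta_m\times\{tf:1/m\le t\le m,\ f\in C_m\}.
\]
Let $\widehat m$ be the least $m$ for which some pair $(\vartheta',f)\in K_m$ satisfies $\|\widehat w_N-G(\vartheta',f)\|_{H^{-2}}\le N^{-1/4}$. Let $\widehat\vartheta_N$ be the first component of a measurable selection of such a pair, or a fixed value if there is none.

Almost surely, there is a least $m_0$ with $1_Bu\in G(K_{m_0})$. For $m<m_0$, the compact set $G(K_m)$ has positive distance from $1_Bu$. So \eqref{e:fit} implies that $\widehat m=m_0$ for all large $N$. Every limit point $(\vartheta',f)\in K_{m_0}$ of the selected pairs satisfies $G(\vartheta',f)=1_Bu$. Corollary~\ref{cor:iso} applies, with $c=1$ by the normalization of $h$, and gives $\vartheta'=\vartheta$.
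\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Given $\Lambda$, the two fields are Gaussian with means $L_i^{-\beta}\Lambda$ and covariances $\sigma^2L_i^{-2\beta}$. The centered laws are equivalent by \citet[Theorem~6.1]{bk20}. The operator $L_1^\beta(L_1^{-\beta}-L_2^{-\beta})$ is a bounded function of $L_1$ times $L_1^{-1}$, and $L_1^{-1}\Lambda\in L_2(\cD)$ because $d\le3$. So the difference of the means lies in the Cameron--Martin space. The conditional laws are equivalent, and hence so are the unconditional ones.

(b) Symmetric NIG noise has the law of $\sum_j\sqrt{v_j}Z_j\delta_{x_j}$. Here the $Z_j$ are independent standard normal variables, and $\{(x_j,v_j)\}$ is an independent Poisson process with intensity $c_1v^{-3/2}e^{-c_2v}\,\rd x\,\rd v$. We condition on the finite measure $V:=\sum_jv_j\delta_{x_j}$. For $\phi\in C_c^\infty(B)$, the variable $(r(L_i)\Lambda,\phi)$ is then centered Gaussian with variance $\|h_i\|^2_{L_2(V)}$, where $h_i:=r(L_i)\phi$.

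We first show that, for almost every $V$ and every compact $K\subset\cD\setminus\overline B$,
\begin{equation}\label{e:sampling}
 \sup_K|h_i|\le C(V,K)\,\|h_i\|_{L_2(V)}\qquad\text{for all }\phi .
\end{equation}
Write $r=p_r/p_\ell$ in lowest terms. Outside $\overline B$, the function $h=h_i$ solves the elliptic equation $p_\ell(L_i)h=0$. Interior estimates give $C_0\ge1$ such that $|\nabla h(x)|\le C_0\delta^{-1}\sup_{|x'-x|\le\delta}|h(x')|$ for $x$ near $K$ and small $\delta$. The expected number of $x_j$ with $v_j\ge2^{-4dk}$ in a cube of diameter $2^{-k}$ is of order $2^{dk}$. By the Borel--Cantelli lemma, for all $k\ge k_0(V)$, every point near $K$ is within $2^{-k}$ of such an $x_j$.

Let $A:=2^{2d+1}C_0$, increase $k_0$ if necessary, and let $S_k$ be the supremum of $|h|$ over the closed neighborhood of $K$ of radius $4A(2^{-k_0}-2^{-k})$. Taking $\delta=A2^{-k}$ gives
\[
 S_k\le2^{2dk}\|h\|_{L_2(V)}+2^{-2d-1}S_{k+1},\qquad k\ge k_0 .
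\]
The sequence $S_k$ is bounded, so iteration yields $S_{k_0}\le2^{2dk_0+1}\|h\|_{L_2(V)}$. This is \eqref{e:sampling}.

Let $q:=\kappa_2^2-\kappa_1^2$, and let $\zeta\in C_c^\infty(\cD\setminus\overline B)$ equal one near $\operatorname{supp}q$. By partial fractions and the resolvent identity, $h_2-h_1$ is a linear combination of terms $(L_2-z)^{-k}q\,(L_1-z)^{-l}\phi$, where $k,l\ge1$ and $z$ is a pole of $r$ of order at least $l$. Since $p_r$ and $p_\ell$ are coprime, $(\lambda-z)^{-l}=p(\lambda)r(\lambda)+\widetilde p(\lambda)$ for some polynomials $p,\widetilde p$. Thus $(L_1-z)^{-l}\phi=p(L_1)h_1$ outside $\overline B$. For $d\le3$, the resolvents of $L_2$ map $L_2(\cD)$ to $L_\infty(\cD)$. Together with \eqref{e:sampling} and interior regularity, this gives an $n$ such that
\[
 \|h_2-h_1\|_{L_2(V)}\le C\|\zeta h_1\|_{H^n},\qquad
 \|\zeta h_1\|_{H^{n+d}}\le C\|h_1\|_{L_2(V)} .
\]
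The embedding $H^{n+d}\to H^n$ is Hilbert--Schmidt on functions with a fixed compact support. So $h_1\mapsto h_2-h_1$ extends to a Hilbert--Schmidt operator on a closed subspace of $L_2(V)$, and the same holds with the indices exchanged. The two variance norms are therefore equivalent, and the two covariance forms differ by a Hilbert--Schmidt form. By the Feldman--H\'ajek theorem the conditional laws are equivalent, and integration over $V$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderes and Chatterjee(2009)]{anderes}
Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Ann. Statist.} 37, 2324--2350.

\bibitem[Aronszajn(1957)]{aronszajn}
Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36, 235--249.

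\bibitem[Bolin(2014)]{bolin14}
Bolin, D. (2014). Spatial Mat\'ern fields driven by non-Gaussian noise. \emph{Scand. J. Stat.} 41, 557--579.

\bibitem[Bolin and Kirchner(2020)]{bk20}
Bolin, D. and Kirchner, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. \emph{J. Comput. Graph. Statist.} 29, 274--285. arXiv:1711.04333.

\bibitem[Bolin and Kirchner(2023)]{bk23}
Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. \emph{Bernoulli} 29, 1476--1504.

\bibitem[Chazarain(1973)]{chazarain}
Chazarain, J. (1973). Construction de la param\'etrix du probl\`eme mixte hyperbolique pour l'\'equation des ondes. \emph{C. R. Acad. Sci. Paris S\'er. A} 276, 1213--1215.

\bibitem[Comon(1994)]{comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Process.} 36, 287--314.

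\bibitem[de Hoop et~al.(2023)]{dehoop}
de Hoop, M. V., Ilmavirta, J., Lassas, M. and Saksala, T. (2023). Stable reconstruction of simple Riemannian manifolds from unknown interior sources. \emph{Inverse Problems} 39, 095002.

\bibitem[Feizmohammadi et~al.(2021)]{fgku}
Feizmohammadi, A., Ghosh, T., Krupchyk, K. and Uhlmann, G. (2021). Fractional anisotropic Calder\'on problem on closed Riemannian manifolds. arXiv:2112.03480.

\bibitem[Feizmohammadi and Krupchyk(2025)]{fk}
Feizmohammadi, A. and Krupchyk, K. (2025). Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723.

\bibitem[Fuglstad et~al.(2015)]{fuglstad}
Fuglstad, G.-A., Lindgren, F., Simpson, D. and Rue, H. (2015). Exploring a new class of non-stationary spatial Gaussian random fields with varying local anisotropy. \emph{Statist. Sinica} 25, 115--133.

\bibitem[G\'erard(1991)]{gerard}
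G\'erard, P. (1991). Microlocal defect measures. \emph{Comm. Partial Differential Equations} 16, 1761--1794.

\bibitem[Ghosh et~al.(2020a)]{grsu}
Ghosh, T., R\"uland, A., Salo, M. and Uhlmann, G. (2020a). Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement. \emph{J. Funct. Anal.} 279, 108505.

\bibitem[Ghosh et~al.(2020b)]{gsu}
Ghosh, T., Salo, M. and Uhlmann, G. (2020b). The Calder\'on problem for the fractional Schr\"odinger equation. \emph{Anal. PDE} 13, 455--475.

\bibitem[Ghosh and Uhlmann(2021)]{gu}
Ghosh, T. and Uhlmann, G. (2021). The Calder\'on problem for nonlocal operators. arXiv:2110.09265.

\bibitem[Guillemin and Melrose(1979)]{gm}
Guillemin, V. and Melrose, R. (1979). The Poisson summation formula for manifolds with boundary. \emph{Adv. Math.} 32, 204--232.

\bibitem[Helin et~al.(2012)]{hlo}
Helin, T., Lassas, M. and Oksanen, L. (2012). An inverse problem for the wave equation with one measurement and the pseudorandom source. \emph{Anal. PDE} 5, 887--912.

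\bibitem[Helin et~al.(2018)]{hlos}
Helin, T., Lassas, M., Oksanen, L. and Saksala, T. (2018). Correlation based passive imaging with a white noise source. \emph{J. Math. Pures Appl.} 116, 132--160.

\bibitem[H\"ormander(1985)]{hormander}
H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators III, IV}. Springer.

\bibitem[Kiefer(1961)]{kiefer}
Kiefer, J. (1961). On large deviations of the empiric D.F. of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.

\bibitem[Last and Penrose(2018)]{lp}
Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Li and Li(2026)]{lili}
Li, P. and Li, Z. (2026). An inverse random source problem for the fractional Helmholtz equation. arXiv:2602.19559.

\bibitem[Lindgren et~al.(2011)]{lrl}
Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. Ser. B} 73, 423--498.

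\bibitem[R\"uland and Salo(2018)]{rs}
R\"uland, A. and Salo, M. (2018). Exponential instability in the fractional Calder\'on problem. \emph{Inverse Problems} 34, 045003.

\bibitem[Seeley(1967)]{seeley}
Seeley, R. T. (1967). Complex powers of an elliptic operator. \emph{Proc. Sympos. Pure Math.} 10, 288--307.

\bibitem[Wallin and Bolin(2015)]{wb15}
Wallin, J. and Bolin, D. (2015). Geostatistical modelling using non-Gaussian Mat\'ern fields. \emph{Scand. J. Stat.} 42, 872--890.

\bibitem[Zhang(2004)]{zhang}
Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.

\end{thebibliography}

\end{document}
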